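# Correlated fallbacks: bounding synthesis probability with independent reactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The successful synthesis probability (SSP) of a retrosynthesis search graph is the probability that at least one of its plans works. Previous work evaluates it both with independent reaction outcomes and with outcomes correlated by a latent Gaussian process, but does not relate the two values. We prove that, on every graph, the effect of the correlations is bounded by an explicit change of the marginal feasibilities. For a non-negative kernel with largest eigenvalue $\lambda$, the SSP at marginals $p$ lies between the SSPs of the independent models with marginals $1-(1-p)^{1/\lambda}$ and $p^{1/\lambda}$. For no such kernel can $\lambda$ be replaced by a smaller number. For kernels of arbitrary sign the new marginals are quantiles of Beta distributions, and we determine exactly which parameters are valid. The bounds apply to all monotone events, and so give a dimension-free stochastic domination theorem for Gaussian level sets without sparsity or summability assumptions.

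## 1 Introduction

Retrosynthesis algorithms propose plans whose reactions may fail in the laboratory. Tripp et al. (2024) account for this by modelling feasibility as a binary stochastic process. They score a search graph by its *successful synthesis probability* (SSP), and their algorithm, retro-fallback, increases this score by finding backup plans. Since the right process is unknown, they test pairs of models with equal marginals. One model in each pair is independent, and the other thresholds a latent Gaussian process (GP) which correlates similar reactions. The resulting SSP values differ substantially.

This raises a question: **how much can a given kernel change SSP, if the search graph is arbitrary?** Positive correlation helps reactions which are needed together and hurts reactions which are alternatives. A search graph nests these two situations to arbitrary depth, and one pair of reactions can be in both. The number of correlated pairs can also be quadratic in the size of the graph. It is therefore unclear whether any useful bound holds uniformly over graphs.

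In this paper we show that one does. First, in section 3 we place the GP model between two independent models whose marginals are determined by the spectrum of the kernel. We give a necessary and sufficient condition for these bounds, and an extension to real-valued outcomes such as yields. Next, in section 4 we present the stronger, graph-specific theorem behind the bounds. It rests on writing the mixed derivatives of SSP as a difference of two Gram matrices. Finally, in section 6 we bound the loss from planning as if reactions were independent, and obtain bounds on SSP which require no sampling.

## 2 Background: SSP under latent Gaussian models

Fix a finite AND/OR search graph, which may contain cycles and shared intermediates. We call a reaction with uncertain feasibility, or a molecule with uncertain buyability, an *item*, and number the items $1,\dots,n$. For outcomes $y\in\{0,1\}^n$, let $s(y)=1$ if some plan for the target uses only feasible reactions and buyable starting molecules, and let $s(y)=0$ otherwise. The function $s$ is non-decreasing. We ignore the trivial case where it is constant.

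A *route* is a minimal set of items whose success forces $s=1$. A *cut* is a minimal set whose failure forces $s=0$. In the *chain*, all $n$ items are needed. In the *fan*, any one of them suffices.

Every non-constant, non-decreasing $s$ comes from a graph. To see this, let reaction $i$ make an intermediate $m_i$ from a buyable molecule, and for each route add a surely feasible reaction which makes the target from the corresponding intermediates. Statements about all graphs are therefore statements about all monotone events.

A *kernel* $K$ is a positive semi-definite $n\times n$ matrix with unit diagonal. Given marginals $p\in(0,1)^n$, the latent GP model is

$$X\sim\mathcal N(0,K),\qquad y_i=\mathbf 1\left[X_i+\Phi^{-1}(p_i)>0\right],\qquad \mathrm{SSP}_K(p)=\mathbb E[s(y)].$$

Here $\Phi$ is the standard normal distribution function, with density $\varphi$. The independent model is $K=I$, and $\mathrm{SSP}_I$ extends to a multilinear polynomial on $[0,1]^n$. Independent buyability outcomes correspond to an identity block of $K$.

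We call $K$ *non-negative* if all its entries are. The kernel of Tripp et al. is a product of Jaccard kernels and has this property. We write $\preceq$ for the positive semi-definite order. Other inequalities between vectors, and scalar functions of vectors, are read coordinatewise.

## 3 Replacing correlations with modified marginals

### 3.1 Non-negative kernels

Suppose that $d$ items are exact copies of one reaction with feasibility $p$. In a chain they behave like $d$ independent reactions of feasibility $p^{1/d}$. In a fan they behave like $d$ independent reactions of feasibility $1-(1-p)^{1/d}$. Our first result says that these examples describe the worst case, with an eigenvalue in place of $d$.

**Theorem 3.1.** *Let $K$ be non-negative and let $A\in(0,\infty)^n$. The bounds*

$$\mathrm{SSP}_I\big(1-(1-p)^{1/A}\big)\ \le\ \mathrm{SSP}_K(p)\ \le\ \mathrm{SSP}_I\big(p^{1/A}\big)\tag{1}$$

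*hold for every graph and every $p$ if and only if $K\preceq\operatorname{diag}(A)$.*

The proof is in Appendix A.3. The best constant choice is thus exactly $A_i=\lambda_{\max}(K)$. Another valid choice is the row sum $A_i=\sum_jK_{ij}$, since $2x_ix_j\le x_i^2+x_j^2$. With $d$ exact copies and $A_i=d$, the chain attains the upper bound and the fan attains the lower bound.

### 3.2 Kernels of arbitrary sign

With negative correlations, the largest eigenvalue is not enough. If $X_2=-X_1$ and $p_1=p_2=1/2$, then the fan has SSP equal to $1$, which no independent model with marginals below $1$ can match. We therefore need a second parameter.

For $\alpha,\beta>0$, let $Q_{\alpha,\beta}:[0,1]\to[0,1]$ be the quantile function of the $\mathrm{Beta}(\alpha,\beta)$ distribution. It is the inverse of

$$\Psi_{\alpha,\beta}(q)=\frac{\int_0^q r^{\alpha-1}(1-r)^{\beta-1}\,dr}{\int_0^1 r^{\alpha-1}(1-r)^{\beta-1}\,dr}.$$

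The marginals in (1) are the special cases $Q_{1,A}(p)$ and $Q_{A,1}(p)$.

**Theorem 3.2.** *For any kernel $K$ and any $a,A\in(0,\infty)^n$, the following are equivalent.*

1. *For every $x\ge0$, we have $\sum_i a_ix_i^2\le x^\top Kx\le\sum_iA_ix_i^2$.*
2. *For every graph and every $p$,*
$$\mathrm{SSP}_I\big(Q_{a,A}(p)\big)\ \le\ \mathrm{SSP}_K(p)\ \le\ \mathrm{SSP}_I\big(Q_{A,a}(p)\big).\tag{2}$$
3. *For every $p$, the upper bound in (2) holds for the chain and for the fan.*

The proof is in Appendix A.3. For non-singular $K$ we may take $a_i=\lambda_{\min}(K)$ and $A_i=\lambda_{\max}(K)$. This gives a simple consequence, proved in Appendix A.4.

**Corollary 3.3.** *Let $K$ be non-singular and put*

$$\delta=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\ \le\ \|K-I\|_{\mathrm{op}}.$$

*On every graph, $\mathrm{SSP}_I(p-\delta)\le\mathrm{SSP}_K(p)\le\mathrm{SSP}_I(p+\delta)$, with marginals clipped to $[0,1]$.*

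The linear dependence on $\delta$ is optimal. A chain of two items with correlation $\delta$ and marginals $1/2$ has SSP

$$\tfrac14+\tfrac{\arcsin\delta}{2\pi}=\left(\tfrac12+\tfrac{\delta}{2\pi}+O(\delta^2)\right)^2.$$

The spectrum can be well behaved even when the total correlation is large. Give one item correlation $\varepsilon/\sqrt m$ with each of $m$ mutually independent items, where $0<\varepsilon<1$. Its number of neighbours and its row sum both diverge with $m$, but $\delta=\varepsilon$.

Strassen's theorem (1965) says that $\mathbb E g(U)\le\mathbb E g(U')$ for all bounded, continuous, non-decreasing $g$ if and only if the random vectors can be coupled with $U\le U'$. Thus (2) gives a coupling $y^-\le y\le y^+$ in which each of $y^-$ and $y^+$ has independent coordinates. By compactness this extends to countably many items. For example, consider a stationary Gaussian field on $\mathbb Z^d$ whose spectral density is bounded above and away from zero. Each of its level sets lies between two non-trivial Bernoulli site percolations, whether or not the covariance is summable.

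### 3.3 Real-valued outcomes

Tripp et al. list the binary notion of success among their limitations. For non-negative kernels, our comparison does not need it.

**Theorem 3.4.** *Let $K$ be non-negative with $K\preceq\operatorname{diag}(A)$, and let $X\sim\mathcal N(0,K)$. Let $Y$ have independent coordinates with*

$$\mathbb P[Y_i>\theta]=\mathbb P[X_i>\theta]^{1/A_i}\qquad\text{for all }\theta\in\mathbb R.$$

*Then $\mathbb E g(-Y)\le\mathbb E g(X)\le\mathbb E g(Y)$ for every bounded, Borel, non-decreasing $g:\mathbb R^n\to\mathbb R$.*

The proof is in Appendix A.5. If the yield of reaction $i$ is a non-decreasing function of $X_i$, we may take $g$ to be the best overall yield among all plans. The condition $K\preceq\operatorname{diag}(A)$ is necessary by Theorem 3.1.

## 4 Routes and cuts: a graph-specific comparison

### 4.1 Ingredients for a dimension-free bound

Write $F=\mathrm{SSP}_I$. Correlation between items $i$ and $j$ acts through the mixed derivative $\partial_{ij}F$. Bounding these derivatives one pair at a time leads to absolute row sums of $K$. To obtain eigenvalues, we need to treat all pairs together.

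Let $\xi\in\{0,1\}^n$ have independent coordinates with means $q\in(0,1)^n$. Item $i$ is *pivotal* if flipping $\xi_i$ changes $s(\xi)$. Define

$$V_i=\frac{\mathbf 1[i\text{ pivotal},\ s(\xi)=1]}{q_i},\qquad W_i=\frac{\mathbf 1[i\text{ pivotal},\ s(\xi)=0]}{1-q_i}.$$

**Lemma 4.1.** *The support of $V$ is contained in a route, and the support of $W$ is contained in a cut. Moreover,*

$$\mathbb E V_i^2=\frac{\partial_iF(q)}{q_i},\qquad \mathbb E W_i^2=\frac{\partial_iF(q)}{1-q_i},\qquad \partial_{ij}F(q)=\mathbb E[V_iV_j]-\mathbb E[W_iW_j]\quad(i\ne j).$$

The proof is in Appendix A.1. Off the diagonal, the Hessian of $F$ is a difference of two Gram matrices. Their diagonal entries involve only first derivatives of $F$, so they can be cancelled by reparametrizing each marginal separately. The reparametrization which does this is the Beta quantile function.

### 4.2 The full comparison theorem

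We say that $K\le\alpha$ *on a set $S$* if $x^\top Kx\le\sum_i\alpha_ix_i^2$ for all $x\ge0$ supported in $S$. We define $K\ge\alpha$ on $S$ by the reverse inequality.

**Theorem 4.2.** *Fix a graph, a kernel $K$, marginals $p$, and $\alpha,\beta\in(0,\infty)^n$.*

1. *If $K\le\alpha$ on every route and $K\ge\beta$ on every cut, then $\mathrm{SSP}_K(p)\le\mathrm{SSP}_I(Q_{\alpha,\beta}(p))$.*
2. *If $K\ge\alpha$ on every route and $K\le\beta$ on every cut, then $\mathrm{SSP}_K(p)\ge\mathrm{SSP}_I(Q_{\alpha,\beta}(p))$.*

The proof, in Appendix A.2, reveals $X$ gradually along a Brownian motion. At each time we apply $Q_{\alpha,\beta}$ to the conditional marginals and evaluate the independent SSP at the result. Lemma 4.1 shows that the drift of this process has a fixed sign.

## 5 Related Work

The closest analytic results are the Gaussian Hölder inequalities of Chen, Dafnis and Paouris (2015), recently given a continuous form by Li and Huang (2026). For $g_i\ge0$, they state that $\mathbb E\prod_i g_i(X_i)\le\prod_i\|g_i(X_i)\|_{A_i}$ when $K\preceq\operatorname{diag}(A)$, with the reverse inequality when $K\succeq\operatorname{diag}(A)$. Applied to threshold indicators, they handle the chain and the fan. Theorem 4.2 recovers these cases and covers every other monotone event. Comparisons of Gaussian maxima (Slepian, 1962; Mulgund, 2026) likewise concern the fan. The general method of Frankston et al. (2021) passes from product bounds to thresholds of monotone events, but loses a factor logarithmic in the route size.

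Our conclusion has the same form as that of Liggett, Schonmann and Stacey (1997), who compare finitely dependent fields with product measures. Their bounds deteriorate with the size of the dependency neighbourhoods. In Gaussian percolation, Rodriguez and Sznitman (2013) use a spectral radius to bound the probability that a prescribed set of coordinates is large. Severo (2022) compares fields with quickly decaying correlations to finite-range fields, and Muirhead (2023) decouples pairs of increasing events. We know of no earlier two-sided domination by product measures with the sharp spectral conditions obtained here.

Gatterbauer and Suciu (2014) replace repeated variables in a Boolean formula by independent copies, and find the optimal probabilities for conjunctive and disjunctive replacements. The values $p^{1/d}$ and $1-(1-p)^{1/d}$ for exact copies appear in their work. Theorem 3.1 extends them to partial and overlapping similarity.

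Lastly, our proofs use established tools. Deducing a Gaussian inequality from the sign of a Hessian weighted entrywise by $K$ is the method of Neeman (2014) and Ledoux (2014). The martingale of conditional probabilities is used by Eldan (2015). Raz and Tal (2019) and Wu (2020) analyse multilinear extensions along Gaussian walks. The pivotal formula for $\partial_iF$ is Russo's (1981), and $\partial_{ij}F$ is known as joint reliability importance (Armstrong, 1995). Our additions are the use of the Gram structure in Lemma 4.1, the reparametrization that matches it, and the multi-level argument of Appendix A.5.

## 6 Consequences for retrosynthesis

### 6.1 When do correlations erode backup plans?

Tripp et al. report lower SSP under their GP, and suggest that similar reactions become poor substitutes for one another. Theorem 4.2 makes this explanation precise. Let $\lambda_R$ be the largest eigenvalue among the principal submatrices of $K$ indexed by routes, and define $\lambda_C$ in the same way for cuts.

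**Corollary 6.1.** *If $K$ is non-negative, every route has at most $\ell$ items, and $p_{\min}=\min_ip_i$, then*

$$\lambda_C^{-\ell}\ \le\ \frac{\mathrm{SSP}_K(p)}{\mathrm{SSP}_I(p)}\ \le\ p_{\min}^{-\ell(1-1/\lambda_R)}.$$

The proof is in Appendix A.4. Gains are controlled by correlations within a route, and losses by correlations within a cut. In particular, if the items of each route are uncorrelated, then the GP cannot raise SSP.

### 6.2 What is lost by planning as if reactions were independent?

Consider a collection of candidate search graphs, such as all graphs reachable with a fixed number of expansions. Suppose that their routes have at most $\ell$ items, and that the kernel on all their items is non-negative with largest eigenvalue $\lambda$.

Apply Corollary 6.1 to the maximizer of $\mathrm{SSP}_I$ and to the maximizer of $\mathrm{SSP}_K$. It follows that the first is optimal under the GP up to a factor of

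$$\big(\lambda\,p_{\min}^{-(1-1/\lambda)}\big)^{\ell}.$$

For marginals $1/2$ and $\lambda=1+\varepsilon$, this is at most $e^{1.7\varepsilon\ell}$, however many reactions or backup plans there are.

### 6.3 Can SSP be bounded without sampling?

On a search tree with independent node outcomes of means $q$, SSP is the root value of the linear-time recursion

$$P(m)=1-(1-q_m)\prod_{r\text{ child of }m}\big(1-P(r)\big),\qquad P(r)=q_r\prod_{m\text{ child of }r}P(m).$$

Tripp et al. (Appendix C.4) abandoned an early algorithm of this kind because it counted copies of one reaction as independent backups.

Theorem 3.1 supplies a correction. Treat each uncertain tree node as an item, give copies correlation $1$, and let $A_i=\sum_jK_{ij}$. For a non-negative kernel, running the recursion with the two sets of marginals in (1) gives guaranteed lower and upper bounds on the SSP of the tree. This accounts for both duplication and chemical similarity, using $O(n^2)$ kernel evaluations and no matrix factorization.

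## 7 Discussion, Limitations, and Future Work

We have shown that latent Gaussian correlations move SSP no more than an explicit change of marginals does, and that the chain and the fan determine which changes of this form are valid.

The results have limitations. Theorem 3.2 identifies the valid Beta parameters when the bounds must hold for all marginals, but a particular graph at particular marginals may admit tighter bounds. Many small positive correlations can also add up to a large eigenvalue, which makes the interval wide. We have not measured its width on chemical data.

When a few latent factors cause the large eigenvalues, one can condition on them and apply Theorem 3.2 to the rescaled residual kernel, which may have negative entries. Testing this on real search graphs is a natural next step. On the theoretical side, we do not know whether Theorem 3.4 has a Beta-quantile analogue for kernels of arbitrary sign.

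## References

- M. J. Armstrong. Joint reliability-importance of components. *IEEE Transactions on Reliability*, 1995.
- W.-K. Chen, N. Dafnis, and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.
- R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 2015.
- K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.
- W. Gatterbauer and D. Suciu. Oblivious bounds on the probability of Boolean functions. *ACM Transactions on Database Systems*, 2014.
- M. Ledoux. Remarks on Gaussian noise stability, Brascamp–Lieb and Slepian inequalities. *Geometric Aspects of Functional Analysis*, 2014.
- A.-J. Li and Q. Huang. Continuous improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:2611.22143, 2026.
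- T. Liggett, R. Schonmann, and A. Stacey. Domination by product measures. *Annals of Probability*, 1997.
- S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309, 2023.
- A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
- J. Neeman. A multidimensional version of noise stability. *Electronic Communications in Probability*, 2014.
- R. Raz and A. Tal. Oracle separation of BQP and PH. *STOC*, 2019.
- P.-F. Rodriguez and A.-S. Sznitman. Phase transition and level-set percolation for the Gaussian free field. *Communications in Mathematical Physics*, 2013.
- L. Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.
- F. Severo. Sharp phase transition for Gaussian percolation in any dimension. *Annales Henri Lebesgue*, 2022.
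- D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 1962.
- V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
- A. Tripp, K. Maziarz, S. Lewis, M. Segler, and J. M. Hernández-Lobato. Retro-fallback: retrosynthetic planning in an uncertain world. *ICLR*, 2024. arXiv:2310.09270.
- X. Wu. A stochastic calculus approach to the oracle separation of BQP and PH. arXiv preprint, 2020.

## Appendix A: Proofs and Theoretical Results

### A.1 Proof of Lemma 4.1

If $s(\xi)=1$, the successful items contain a route. Flipping an item outside that route leaves $s=1$, so all pivotal items lie in it. If $s(\xi)=0$, the same argument applies to a cut among the failed items. This proves the claims about supports.

Whether $i$ is pivotal does not depend on $\xi_i$. By multilinearity and monotonicity, this event has probability $\partial_iF(q)$, and on it $s(\xi)=\xi_i$. Hence

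$$\mathbb EV_i^2=\frac{q_i\,\partial_iF}{q_i^2},\qquad \mathbb EW_i^2=\frac{(1-q_i)\,\partial_iF}{(1-q_i)^2}.$$

For $i\ne j$, condition on the other coordinates. The restriction of $s$ is one of

$$0,\quad 1,\quad \xi_i,\quad \xi_j,\quad \xi_i\wedge\xi_j,\quad \xi_i\vee\xi_j.$$

Its mixed difference $s_{11}-s_{10}-s_{01}+s_{00}$ is $1$ for AND, $-1$ for OR, and $0$ otherwise. Therefore $\partial_{ij}F=\mathbb P[\mathrm{AND}]-\mathbb P[\mathrm{OR}]$.

Both items are pivotal in exactly two cases. The first is AND at $(1,1)$, where $s=1$, and the second is OR at $(0,0)$, where $s=0$. These inputs have probabilities $q_iq_j$ and $(1-q_i)(1-q_j)$. Thus $\mathbb E[V_iV_j]=\mathbb P[\mathrm{AND}]$ and $\mathbb E[W_iW_j]=\mathbb P[\mathrm{OR}]$. ∎

### A.2 Proof of Theorem 4.2

Let $Z(t)$ be a Brownian motion in $\mathbb R^n$ with covariance $tK$, and set $X=Z(1)$. For $0\le t<1$ define

$$u_i(t)=\Phi\left(\frac{Z_i(t)+\Phi^{-1}(p_i)}{\sqrt{1-t}}\right)\in(0,1).$$

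Then $u_i(0)=p_i$. Also $u_i(t)\to y_i$ almost surely as $t\uparrow1$, because $X_i+\Phi^{-1}(p_i)\neq0$ almost surely. Since $K_{ii}=1$, Itô's formula gives

$$du_i=z_i\,dZ_i,\qquad z_i=\frac{\varphi(\Phi^{-1}(u_i))}{\sqrt{1-t}}>0.$$

Write $Q_i=Q_{\alpha_i,\beta_i}$ and $\Psi_i=Q_i^{-1}$. These functions are smooth on $(0,1)$ with positive derivatives. Differentiating $\Psi_i(Q_i(u))=u$ twice gives

$$Q_i''=-(Q_i')^2\,\frac{\Psi_i''(Q_i)}{\Psi_i'(Q_i)}=-(Q_i')^2\left(\frac{\alpha_i-1}{Q_i}-\frac{\beta_i-1}{1-Q_i}\right).$$

Put $q_i=Q_i(u_i)$ and $c_i=Q_i'(u_i)z_i>0$. Then

$$dq_i=c_i\,dZ_i-\frac{c_i^2}{2}\left(\frac{\alpha_i-1}{q_i}-\frac{\beta_i-1}{1-q_i}\right)dt.$$

Now let $M(t)=F(q(t))\in[0,1]$. Since $\partial_{ii}F=0$, Itô's formula shows that $M(t)-\frac12\int_0^tD$ is a local martingale on $[0,1)$, where

$$D=\sum_{i\ne j}K_{ij}c_ic_j\,\partial_{ij}F-\sum_ic_i^2\,\partial_iF\left(\frac{\alpha_i-1}{q_i}-\frac{\beta_i-1}{1-q_i}\right).$$

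Apply Lemma 4.1 at the current value of $q$, and set $v_i=c_iV_i$ and $w_i=c_iW_i$. With the expectation taken only over the auxiliary vector $\xi$, we obtain the identity

$$D=\mathbb E_\xi\left[v^\top\big(K-\operatorname{diag}(\alpha)\big)v\right]-\mathbb E_\xi\left[w^\top\big(K-\operatorname{diag}(\beta)\big)w\right].\tag{3}$$

For every $\xi$, the vector $v$ is non-negative and supported in a route, and $w$ is non-negative and supported in a cut.

Under the hypotheses of part 1, (3) gives $D\le0$. Since $M$ is bounded, localization yields

$$\mathbb EM(t)\le M(0)=F(Q_{\alpha,\beta}(p))\qquad(t<1).$$

Each $Q_i$ is continuous on $[0,1]$ and fixes $0$ and $1$, so $M(t)\to F(y)=s(y)$ almost surely. Bounded convergence proves part 1. Under the hypotheses of part 2 we have $D\ge0$, and the same argument gives the reverse inequality. ∎

### A.3 Proofs of Theorems 3.2 and 3.1

*Proof of Theorem 3.2.* Statement 1 implies statement 2 by Theorem 4.2, with $(\alpha,\beta)=(A,a)$ for the upper bound and $(\alpha,\beta)=(a,A)$ for the lower bound. Statement 2 clearly implies statement 3.

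Assume statement 3 and write $Q_i=Q_{A_i,a_i}$. The Beta density gives

$$\log Q_i(r)=\frac{\log r}{A_i}+O(1),\qquad \log\big(1-Q_i(1-r)\big)=\frac{\log r}{a_i}+O(1)\qquad(r\downarrow0).$$

We also use $\log\Phi(-t)=-t^2/2+o(t^2)$ as $t\to\infty$. Fix a non-zero $x\ge0$ and put $\sigma^2=x^\top Kx$.

**The chain gives the upper inequality.** Let $h=Kx$ and $p_i=\Phi(1-th_i)$, with $t>0$. The chain succeeds whenever $X-th$ lies in $C=(-1,1)^n$. The Gaussian change of mean formula, which also holds for singular $K$, gives

$$\mathrm{SSP}_K(p)\ \ge\ \mathbb E\left[\mathbf 1_C(X)\,e^{-t x^\top X-t^2\sigma^2/2}\right]\ \ge\ \mathbb P[X\in C]\,e^{-t\|x\|_1-t^2\sigma^2/2},$$

and $\mathbb P[X\in C]>0$. Writing $h_i^+=\max(h_i,0)$, statement 3 gives

$$\mathrm{SSP}_K(p)\le\prod_iQ_i(p_i)\le\exp\left(-\frac{t^2}{2}\sum_i\frac{(h_i^+)^2}{A_i}+o(t^2)\right).$$

Letting $t\to\infty$ shows that $\sum_i(h_i^+)^2/A_i\le\sigma^2$. By Cauchy–Schwarz,

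$$\sigma^2=x^\top h\le x^\top h^+\le\sigma\Big(\sum_iA_ix_i^2\Big)^{1/2}.$$

Hence $\sigma^2\le\sum_iA_ix_i^2$.

**The fan gives the lower inequality.** Let $N=\sum_ia_ix_i^2>0$ and $p_i=\Phi(ta_ix_i)$. If every item fails, then $x^\top X\le-tN$. Statement 3 therefore gives

$$\mathbb P[x^\top X\le-tN]\ \ge\ \prod_i\big(1-Q_i(p_i)\big)=\exp\left(-\frac{t^2N}{2}+o(t^2)\right).$$

This forces $\sigma>0$, and the left side is then at most $\exp(-t^2N^2/(2\sigma^2))$. Letting $t\to\infty$ gives $N\le\sigma^2$. ∎

*Proof of Theorem 3.1.* Take $a_i=1$ in Theorem 3.2, so that (2) becomes (1). For non-negative $K$, the inequality $x^\top Kx\ge\sum_ix_i^2$ holds for all $x\ge0$. Also $x^\top Kx\le|x|^\top K|x|$ for all real $x$. The upper inequality in statement 1 is therefore equivalent to $K\preceq\operatorname{diag}(A)$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 3.3.* Put $A=\lambda_{\max}$ and $a=\lambda_{\min}$. Since $K$ has unit diagonal, $A\ge1\ge a$. The $\mathrm{Beta}(A,a)$ density is then non-decreasing, so $H(q)=q-\Psi_{A,a}(q)$ is concave. It vanishes at $0$ and $1$. Using the mean of the Beta distribution,

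$$\int_0^1H(q)\,dq=\frac{A}{A+a}-\frac12=\frac\delta2.$$

By concavity, the region under $H$ contains a triangle of base $1$ and height $\max H$. Hence $\max H\le\delta$. Evaluating $H$ at $Q_{A,a}(p)$ gives $Q_{A,a}(p)\le p+\delta$. By symmetry, $Q_{a,A}(p)=1-Q_{A,a}(1-p)\ge p-\delta$. The bounds now follow from (2) and the monotonicity of $F$.

Finally, let $\varepsilon=\|K-I\|_{\mathrm{op}}$. If $\varepsilon<1$, then $A/a\le(1+\varepsilon)/(1-\varepsilon)$, which rearranges to $\delta\le\varepsilon$. Otherwise $\delta<1\le\varepsilon$. ∎

*Proof of Corollary 6.1.* We first show that

$$F(\gamma q)\ge\gamma^\ell F(q)\qquad(0<\gamma\le1).\tag{4}$$

Sample independent outcomes with means $q$, then keep each success independently with probability $\gamma$. If the original successes contain a route, that route is kept with probability at least $\gamma^\ell$. This proves (4).

Theorem 4.2 with $(\alpha,\beta)=(1,\lambda_C)$ and with $(\alpha,\beta)=(\lambda_R,1)$ gives

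$$F\big(1-(1-p)^{1/\lambda_C}\big)\le\mathrm{SSP}_K(p)\le F\big(p^{1/\lambda_R}\big).$$

Since $\lambda_C,\lambda_R\ge1$, we have $1-(1-p)^{1/\lambda_C}\ge p/\lambda_C$ and $p\ge p_{\min}^{1-1/\lambda_R}\,p^{1/\lambda_R}$. Monotonicity and (4) give the two claims. ∎

### A.5 Proof of Theorem 3.4

We first prove the upper bound for finitely many outcome levels.

**Step 1: the process.** Fix $\theta_1<\dots<\theta_m$, and define the *level* of a real number $x$ to be $\#\{k:x>\theta_k\}$. Let $s:\{0,\dots,m\}^n\to\{0,1\}$ be non-decreasing. For an array $q=(q_{ik})$ with $1\ge q_{i1}\ge\dots\ge q_{im}\ge0$, put $F(q)=\mathbb E s(\xi)$, where the $\xi_i$ are independent and $\mathbb P[\xi_i\ge k]=q_{ik}$. This is a polynomial which is affine in each row of $q$.

With $Z$ as in Appendix A.2, define

$$\zeta_{ik}=\frac{Z_i(t)-\theta_k}{\sqrt{1-t}},\qquad q_{ik}(t)=\Phi(\zeta_{ik})^{1/A_i},\qquad \kappa_{ik}=\frac{\varphi(\zeta_{ik})}{A_i\sqrt{1-t}\;\Phi(\zeta_{ik})},$$

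and set $\kappa_{i0}=0$. Since $\Phi$ is log-concave, $\varphi/\Phi$ is decreasing. Thus $\kappa_{ik}$ increases with $k$. Itô's formula gives

$$dq_{ik}=q_{ik}\kappa_{ik}\,dZ_i-\tfrac12(A_i-1)\,q_{ik}\kappa_{ik}^2\,dt.\tag{5}$$

**Step 2: derivatives of $F$.** For a function $G$ on $\{0,\dots,m\}^n$ and $1\le l\le m$, let

$$\Delta_{il}G(\xi)=G(\xi)-G\big(\xi\text{ with }\xi_i\text{ replaced by }\min(\xi_i,l-1)\big).$$

For a sequence $e=(e_0,\dots,e_m)$ with $e_0=0$, put $L_i^e=\sum_{l=1}^m(e_l-e_{l-1})\Delta_{il}$.

If $G$ depends only on $\xi_i$, then $\mathbb EG=G(0)+\sum_kq_{ik}(G(k)-G(k-1))$. Its derivative in the direction $(q_{ik}e_k)_k$ is

$$\sum_kq_{ik}e_k\big(G(k)-G(k-1)\big)=\sum_l(e_l-e_{l-1})\sum_{k\ge l}q_{ik}\big(G(k)-G(k-1)\big)=\mathbb E[L_i^eG].$$

By independence, the derivative of $F$ in this direction of row $i$ is $\mathbb E[L_i^es]$. Likewise, the mixed second derivative in such directions of two rows $i\ne j$ is $\mathbb E[L_i^eL_j^{e'}s]$. By (5), twice the drift of $F(q(t))$ is

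$$D=\sum_{i\ne j}K_{ij}\,\mathbb E_\xi\big[L_i^{\kappa_i}L_j^{\kappa_j}s\big]-\sum_i(A_i-1)\,\mathbb E_\xi\big[L_i^{\kappa_i^2}s\big],$$

where $\kappa_i=(\kappa_{ik})_k$ and $\kappa_i^2=(\kappa_{ik}^2)_k$.

**Step 3: the sign of the drift.** For fixed $\xi$, the value $\Delta_{il}s(\xi)$ lies in $\{0,1\}$ and is non-increasing in $l$. It therefore equals $\mathbf 1[l\le\tau_i]$ for some $\tau_i=\tau_i(\xi)\in\{0,\dots,m\}$. Put $v_i=\kappa_{i\tau_i}$. The sums telescope to

$$L_i^{\kappa_i}s=v_i,\qquad L_i^{\kappa_i^2}s=v_i^2.$$

We claim that for $i\ne j$,

$$\Delta_{il}\Delta_{jl'}s\le(\Delta_{il}s)(\Delta_{jl'}s).\tag{6}$$

If $s(\xi)=0$, both sides vanish. Otherwise, let $s_i$, $s_j$ and $s_{ij}$ be the values of $s$ after making the replacement in coordinate $i$, in coordinate $j$, and in both. Inequality (6) then reads

$$1-s_i-s_j+s_{ij}\le(1-s_i)(1-s_j),$$

which holds because $s_{ij}\le\min(s_i,s_j)=s_is_j$.

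The increments of $\kappa_i$ and $\kappa_j$ are non-negative, so summing (6) against them gives $L_i^{\kappa_i}L_j^{\kappa_j}s\le v_iv_j$. Since $K_{ij}\ge0$,

$$D\le\mathbb E_\xi\left[v^\top\big(K-\operatorname{diag}(A)\big)v\right]\le0.$$

Thus $F(q(t))$ is a bounded supermartingale. At $t=0$ we have $q_{ik}=\mathbb P[Y_i>\theta_k]$, and as $t\uparrow1$ we have $q_{ik}\to\mathbf 1[X_i>\theta_k]$ almost surely. It follows that

$$\mathbb E\,s(\text{levels of }X)\le\mathbb E\,s(\text{levels of }Y).\tag{7}$$

**Step 4: removing the levels.** Every non-decreasing real function on $\{0,\dots,m\}^n$ is a constant plus a non-negative combination of non-decreasing indicators. So (7) holds for all such functions.

Let $g$ be bounded, continuous and non-decreasing. Apply (7) to $g$ composed with monotone rounding to a finite grid, and let the grid become finer and exhaust $\mathbb R$. Bounded convergence gives $\mathbb Eg(X)\le\mathbb Eg(Y)$. Strassen's theorem provides a coupling with $X\le Y$, which extends the inequality to every bounded, Borel, non-decreasing $g$.

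For the lower bound, apply the upper bound to $x\mapsto-g(-x)$ and use that $-X$ has the same law as $X$. ∎
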